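# A Stochastic Ordering of Weighted Samples Proves the Positive Cusum Property for Any Number of Populations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Levin and Leu (2020) derived the positivity of certain multi-index cumulative sums (cusums) from a lemma that they checked by computer for at most six populations and conjectured in general. We prove their conjecture, and hence their main theorem, for any number of populations by establishing a stronger result. The cusums compare two weighted random samples, one drawn after inferior populations have been deleted at random and one drawn without deletion. We show that the first is smaller than the second in the full coordinatewise stochastic order, with strict inequality for every nonconstant monotone function. This holds for all positive odds. It also holds for every sequential deletion rule that spares the $b$ best populations and is at least as likely to delete a worse survivor as a better one.

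## 1. INTRODUCTION

The Levin-Robbins-Leu procedures sequentially select the best $b$ of $c$ binomial populations, and their design relies on a lower bound formula for the probability of correct selection. For $b=1$ with elimination, the formula was conjectured by Levin and Robbins (1981) and proved by Leu and Levin (1999). Leu and Levin (2008) proved it for subset selection without elimination or recruitment. Levin and Leu (2013) reduced the adaptive case to an algebraic *key inequality*, $F(a)>0$, whose demonstration relied on computer verification for $c\le7$.

Levin and Leu (2020) split $F$ into multi-index components. Their main result, Theorem 3.1 of that paper, says that all contributing cumulative sums of these components are positive. This *positive cusum property* contains the key inequality. The theorem is conditional on a base case, their Lemma 2.1, which they verified for $c\le6$ and left open in general. For arbitrary $c$ they treated equal odds and, with the help of a companion paper, single-index cusums. Levin and Leu (2021) carried the approach over to lattice events. We know of no earlier proof of the base case in general.

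This article (i) proves the positive cusum property unconditionally for all $c$; (ii) replaces the rectangles over which cusums are taken by arbitrary lower sets, and identifies all cases of equality; and (iii) replaces the uniform average over deleted subsets in the definition of $F$ by a class of deletion rules. All three follow from one stochastic ordering. In two or more dimensions such an ordering is in general stronger than inequalities over rectangles, and it yields a monotone coupling. The proof uses no computation.

## 2. DEFINITIONS AND NOTATION

Fix integers $1\le b<c$ and $1\le k\le c-b$, and put $n=c-k$, $C=\{1,\ldots,c\}$ and $B=\{1,\ldots,b\}$. Let $w_1\ge\cdots\ge w_c>0$ be the odds, so that smaller labels denote better populations. Fix $r>0$ and put $x_j=w_j^r$. We write $A+t$ and $A-t$ for the set $A$ with the label $t$ added or removed.

Let $a^*=(r,\ldots,r,0,\ldots,0)$ have $b$ entries equal to $r$. A *configuration* is a real $c$-vector $a$ with $a_i\ge a_i^*$ for $i\le n$ and $a_i=0$ for $i>n$. This includes all the ordered configurations of Levin and Leu (2020). Because $k$ is fixed separately, their limiting configuration $a^+$ is simply $a=a^*$.

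For a permutation $\pi$ of $C$, put $w_\pi^a=\prod_iw_{\pi(i)}^{a_i}$. Let $\wp(K)$ be the set of permutations that place the labels of $K$ in the last $k$ positions. The function of Levin and Leu is

$$F(a)=\sum_{\substack{K\subseteq C\setminus B\\|K|=k}}\frac{\sum_{\pi\in\wp(K)}w_\pi^a}{\sum_{\pi\in\wp(K)}w_\pi^{a^*}}-\binom{c-b}{k}\frac{\sum_\pi w_\pi^a}{\sum_\pi w_\pi^{a^*}}.$$

For $A\subseteq C$ with $|A|\ge n$, let $\Omega_A$ be the set of $n$-tuples $j=(j_1,\ldots,j_n)$ of distinct labels from $A$, ordered coordinatewise. For $j\in\Omega_C$, the *component* $F_{(j)}(a)$ is obtained from $F(a)$ by keeping, in each numerator, only the permutations that begin with $j$. For $h\in C^n$, the *cusum* is

$$S_{(h)}(a)=\sum_{j\in\Omega_C,\ j\le h}F_{(j)}(a).$$

It is *contributing* if the sum is nonempty. Cusums with fewer indices are obtained by setting the remaining $h_i$ equal to $c$.

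Let $P_A$ be the probability distribution on $\Omega_A$ proportional to $x_{j_1}\cdots x_{j_b}$, extended by zero to $\Omega_C$, and let $E_A$ denote its expectation. Since $w_\pi^{a^*}=x_{\pi(1)}\cdots x_{\pi(b)}$,

$$F_{(j)}(a)=\Big\{\sum_{\substack{K\subseteq C\setminus B\\|K|=k}}P_{C\setminus K}(j)-\binom{c-b}{k}P_C(j)\Big\}\prod_{i=1}^nw_{j_i}^{a_i-a_i^*}.\tag{2.1}$$

A function $f$ on $\Omega_C$ is *decreasing* if $f(j)\ge f(j')$ whenever $j\le j'$. A *lower set* is a set whose indicator is decreasing.

A *deletion rule* removes $k$ labels from $C$, one at a time and at random. We call it *admissible* if at each step, given the past, the deletion probabilities vanish on $B$ and are nondecreasing along the surviving labels. For example, for any $b\le g\le c-k$, a uniformly distributed $k$-subset of $\{g+1,\ldots,c\}$ arises from an admissible rule. The case $g=b$ is the one in (2.1).

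Everything rests on the following statement about a single deletion, which is proved in Section 4.

**Lemma 2.1.** *Let $1\le b\le n<c$ and $b\le g<c$. For every nonconstant decreasing function $f$ on $\Omega_C$,*

$$\frac1{c-g}\sum_{t=g+1}^cE_{C-t}f>E_Cf.$$

## 3. MAIN RESULT

**Theorem 3.1.** *Let $1\le b<c$, $1\le k\le c-b$ and $w_1\ge\cdots\ge w_c>0$. Let $K$ be the set removed by an admissible deletion rule and, given $K$, let $J$ have distribution $P_{C\setminus K}$. Let $J'$ have distribution $P_C$. Then*

$$Ef(J)>Ef(J')$$

*for every nonconstant decreasing function $f$ on $\Omega_C$. Moreover, $J$ and $J'$ can be constructed on one probability space so that $J_i\le J_i'$ for all $i=1,\ldots,n$.*

*Proof.* Let $A_s$ be the set of survivors after $s$ deletions. For $s<k$ we have $|A_s|>n$, and $B$ consists of the first $b$ labels of $A_s$. A nondecreasing probability vector on $A_s$ that vanishes on $B$ is a mixture, over $b\le g<|A_s|$, of the uniform distributions on all but the first $g$ labels of $A_s$.

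Apply Lemma 2.1 with $A_s$ in place of $C$. It shows that the conditional expectation of $E_{A_{s+1}}f$, given the past, is at least $E_{A_s}f$. (If $f$ is constant on $\Omega_{A_s}$, there is equality.) The inequality is strict for $s=0$. Taking expectations and chaining the $k$ inequalities gives $Ef(J)>E_Cf$.

The last assertion follows from the theorem of Strassen (1965): on a finite partially ordered set, if $Ef(J)\ge Ef(J')$ for all decreasing $f$, then there is a coupling with $J\le J'$. Q.E.D.

**Corollary 3.2.** *Let $a$ be a configuration and let $\mathcal D\subseteq\Omega_C$ be a nonempty lower set. Then*

$$\sum_{j\in\mathcal D}F_{(j)}(a)>0,\tag{3.1}$$

*except when $\mathcal D=\Omega_C$ and either $a=a^*$ or $w_1=w_c$, in which case the sum is zero. If $w_c\ge1$, all partial derivatives of the sum with respect to $a_1,\ldots,a_n$, of every order, are nonnegative.*

*Proof.* The function $f(j)=I[j\in\mathcal D]\prod_iw_{j_i}^{a_i-a_i^*}$ is a product of nonnegative decreasing functions, so it is decreasing. By (2.1), the sum equals $\binom{c-b}{k}\{Ef(J)-Ef(J')\}$ with $K$ uniform over the $k$-subsets of $C\setminus B$.

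If $\mathcal D\ne\Omega_C$, then $f$ takes both zero and positive values. If $\mathcal D=\Omega_C$, $w_1>w_c$ and $a_i>a_i^*$ for some $i$, take a tuple with $j_i=1$ that omits $c$. Changing $j_i$ to $c$ changes $f$. In the remaining cases $f$ is constant. Theorem 3.1 now gives the first assertion.

Differentiation multiplies $f$ by factors $\log w_{j_i}$, which are nonnegative and decreasing when $w_c\ge1$. This gives the second. Q.E.D.

Take $\mathcal D=\{j:j\le h\}$. With $a=a^*$ and $h\ne(c,\ldots,c)$, (3.1) is the conjectured base case of Levin and Leu (2020). With $a\ne a^*$ and the odds not all equal, as they assume, it is their main theorem. With $h=(c,\ldots,c)$ in addition, it is the key inequality.

**Remark 3.1.** The protection of $B$ cannot be dropped. Suppose the distribution of $K$ does not depend on $w$, and $K$ meets $B$ with positive probability. Take $w=(\omega,\ldots,\omega,1,\ldots,1)$ with $b$ entries equal to $\omega$, and let $\omega\to\infty$. The lower set $\{j:j_1,\ldots,j_b\le b\}$ has $P_C$-probability tending to one, whereas its probability for $J$ is at most $P[K\cap B=\emptyset]<1$. We do not claim that monotonicity of the deletion probabilities is necessary.

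**Remark 3.2.** The distributions $P_{C\setminus K}$ need not be ordered among themselves. For $c=3$, $b=k=1$ and $w_2>w_3$, the event $j_1=1$ is more likely under $P_{\{1,3\}}$ than under $P_{\{1,2\}}$, while the event $j_2\le2$ is less likely. This is why the next section works with linear combinations of these distributions.

## 4. PROOF OF LEMMA 2.1

The plan is to write Lemma 2.1 as a linear inequality, and then to enlarge the class of coefficient vectors until it is preserved by conditioning on one label.

Put $x_U=\prod_{i\in U}x_i$. Let $e_s(A)$ be the sum of $x_U$ over the $s$-subsets $U$ of $A$, with $e_0=1$ and $e_{-1}=0$. For $|A|\ge b\ge1$, put $H(A)=e_{b-1}(A)/e_b(A)$. The following facts are proved in the Appendix.

**Lemma 4.1.** *Let $|A|\ge b\ge1$ and $t\notin A$.*

*(i) $H(A)$ strictly decreases if a weight is increased or a label is added.*

*(ii) $H(A)-H(A+t)\le H(A)\,x_te_{b-1}(A)/e_b(A+t)$.*

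*(iii) $H(A)-H(A+t)$ does not increase when labels other than $t$ are added to $A$.*

### 4.1. A linear formulation

In Sections 4.1 and 4.2 we also allow $b=0$. A *state* is a pair $(U,t)$ with $U\subseteq C$, $|U|=b$ and $t\in C\setminus U$. For $i<t$, let $U^{it}$ be $U-i+t$ if $i\in U$, and $U$ otherwise. A function $\varphi$ on states is *monotone* if

$$\varphi(U,t)\ge\varphi(U^{it},i)\quad\text{whenever }i<t.\tag{4.1}$$

Put

$$W_t=\sum_{U\subseteq C-t,\ |U|=b}x_U\,\varphi(U,t).$$

A vector $\ell\in\mathbb R^c$ is *balanced* if $\sum_t\ell_te_b(C-t)=0$. It is *valid* if $\sum_t\ell_tW_t\ge0$ for every monotone $\varphi$. Nonnegative combinations of valid vectors are valid.

Write $m=c-1-b$ and $T(\ell)=\sum_t\ell_t/x_t$. We need two bounds on $T$ for balanced $\ell$:

$$T(\ell)\ge0\quad\text{if, for some }d,\ \ \ell_t\le0\text{ for }t\le d\text{ and }\ell_t\ge0\text{ for }t>d;\tag{4.2}$$

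$$T(\ell)\le m\beta\quad\text{if }\ell_t\le\beta x_t\text{ for all }t.\tag{4.3}$$

To prove them, put

$$q_t=\frac{x_te_b(C-t)}{e_{b+1}(C)}=1-\frac{e_{b+1}(C-t)}{e_{b+1}(C)}.$$

These numbers lie in $(0,1]$, are nonincreasing in $t$, and sum to $b+1$. Balance means that $\sum_tq_t\ell_t/x_t=0$. In (4.2) we may assume $d\ge1$, since otherwise $\ell=0$, and then $q_dT(\ell)=\sum_t(q_d-q_t)\ell_t/x_t\ge0$. In (4.3) we have $T(\ell)=\sum_t(1-q_t)\ell_t/x_t\le m\beta$.

### 4.2. Valid vectors

Call a balanced vector $\ell$ *regular* if, for some $d$,

$$\ell_1\le\cdots\le\ell_d\le0\le\ell_{d+1}/x_{d+1}\le\cdots\le\ell_c/x_c.$$

Call a balanced vector *pivotal* if, for some label $u$ and some $\beta\ge0$,

$$\ell_1\le\cdots\le\ell_{u-1}\le0\le\ell_u,\qquad\ell_t=\beta x_t\ \ (t>u),\qquad T(\ell)\le m\beta.$$

**Lemma 4.2.** *For $0\le b<c$, all regular vectors and all pivotal vectors are valid.*

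*Proof.* We use induction on $c$. If $b=0$ or $b=c-1$, there is one state for each $t$, and (4.1) says that $W_t/e_b(C-t)$ is nondecreasing in $t$. Every balanced vector with the sign pattern in (4.2) is then valid. This covers $c\le2$. From now on, let $1\le b\le c-2$ and $\ell\ne0$. Balance then forces $\ell_1<0$.

*Step 1: A regular vector is a sum of pivotal vectors.* Write $\ell_t/x_t=\sum_{d<u\le t}\beta_u$ for $t>d$, with all $\beta_u\ge0$. For $u>d$, let $v^u$ have entries $\tau_u\ell_t$ for $t\le d$, zero for $d<t<u$, and $\beta_ux_t$ for $t\ge u$. Choose $\tau_u\ge0$ so that $v^u$ is balanced. By (4.3), $v^u$ is pivotal. Balance of $\ell$ forces $\sum_u\tau_u=1$, so $\ell=\sum_uv^u$.

It therefore suffices to treat a pivotal $\ell$. Put $\alpha_i=-\ell_i$ for $i<u$, and $D=C-u$.

*Step 2: Conditioning on the label $u$.* Let $\varphi$ be monotone. The functions $\varphi(U,t)$ with $|U|=b$, and $\varphi(U+u,t)$ with $|U|=b-1$, are monotone on the respective states of $D$. Let $W_t^0$ and $W_t^1$ be the corresponding sums, so that $W_t=W_t^0+x_uW_t^1$ for $t\in D$. Also put

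$$V_t^0=\sum_{\substack{U\subseteq D-t\\|U|=b}}x_U\,\varphi(U,u),\qquad V_t^1=\sum_{\substack{U\subseteq D-t\\|U|=b-1}}x_U\,\varphi(U+t,u).$$

Then $V_t^0+x_tV_t^1=W_u$ and $\sum_{t\in D}x_tV_t^1=bW_u$. Applying (4.1) term by term gives, for $\epsilon=0,1$,

$$W_t^\epsilon\le V_t^\epsilon\quad(t<u),\qquad W_t^\epsilon\ge V_t^\epsilon\quad(t>u).\tag{4.4}$$

Consequently the following quantities are all nonnegative:

$$\begin{aligned}
L_i&=W_u-W_i^0-x_iW_i^1&&(i<u),\\
R_t&=W_t^0+x_tW_t^1-W_u&&(t>u),\\
Q&=\sum_{t>u}x_tW_t^1-\sum_{i<u}W_i^0+(u-1-b)W_u.
\end{aligned}$$

Indeed, each becomes zero when $W^0,W^1$ are replaced by $V^0,V^1$. In particular, they all vanish when $\varphi\equiv1$.

For parameters $\lambda,\kappa,\theta\in[0,1]$ with $\kappa\theta=0$, define vectors $\ell^0,\ell^1$ on $D$ by

$$\begin{aligned}
\ell_i^0&=-\alpha_i(1-\lambda x_u/x_i)+\theta\beta x_u,&\qquad\ell_i^1&=-(1-\lambda)\alpha_i&&(i<u),\\
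\ell_t^0&=(1-\kappa)\beta x_t,&\ell_t^1&=(1-\theta-\kappa x_t/x_u)\beta x_t&&(t>u),
\end{aligned}$$

and put

$$\rho=\ell_u-\lambda x_u\sum_{i<u}\frac{\alpha_i}{x_i}+\kappa\beta\sum_{t>u}x_t-\theta\beta x_u(u-1-b).$$

Comparing the coefficients of $W_t^0$, $W_t^1$ and $W_u$ verifies the identity

$$\begin{aligned}
\sum_{t\in C}\ell_tW_t={}&\sum_{t\in D}\ell_t^0W_t^0+x_u\sum_{t\in D}\ell_t^1W_t^1+\rho W_u\\
&+\lambda x_u\sum_{i<u}\frac{\alpha_i}{x_i}L_i+\kappa\beta\sum_{t>u}x_tR_t+\theta\beta x_uQ.
\end{aligned}\tag{4.5}$$

The second line is nonnegative. We shall choose the parameters so that $\rho=0$ and so that $\ell^0$ and $\ell^1$ are regular on $D$, for subset sizes $b$ and $b-1$ respectively.

*Step 3: Choice of the parameters.* By Lemma 4.1(i), the ratio

$$\xi_t=\frac{e_{b-1}(D-t)}{e_b(C-t)}=\frac1{x_u+1/H(D-t)}$$

is nonincreasing in $t\in D$. The signs of $\ell$ and its balance give

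$$\sum_{t\in D}\ell_te_{b-1}(D-t)\le\xi_{u-1}\sum_{t\in D}\ell_te_b(C-t)=-\xi_{u-1}\ell_ue_b(D)\le0.\tag{4.6}$$

Given $(\kappa,\theta)$, choose $\lambda$ to balance $\ell^1$, that is,

$$(1-\lambda)\sum_{i<u}\alpha_ie_{b-1}(D-i)=\sum_{t>u}\ell_t^1e_{b-1}(D-t).$$

Since $0\le\ell_t^1\le\ell_t$ for $t>u$, (4.6) shows that $\lambda\in[0,1]$. Clearly $\lambda$ is continuous in $(\kappa,\theta)$. Taking $\varphi\equiv1$ in (4.5) now gives

$$\sum_{t\in D}\ell_t^0e_b(D-t)=-\rho\,e_b(D).\tag{4.7}$$

Move $(\kappa,\theta)$ along the segment from $(1,0)$ to $(0,0)$, and then along the segment from $(0,0)$ to $(0,1)$. At the start, all entries of $\ell^0$ are nonpositive, so $\rho\ge0$ by (4.7). At the end, $\ell_t^1=0$ for $t>u$, so $\lambda=1$ and

$$\rho=x_u\{T(\ell)-m\beta\}\le0.$$

Hence $\rho=0$ somewhere on the path. At that point $\ell^0$ is also balanced, by (4.7).

*Step 4: Regularity.* The entries $\ell_i^1$, $i<u$, are nonpositive and nondecreasing. The ratios $\ell_t^1/x_t$, $t>u$, are nonnegative and nondecreasing. Thus $\ell^1$ is regular.

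The entries $\ell_i^0$, $i<u$, are nondecreasing, because $\alpha_i$ and $1-\lambda x_u/x_i$ are both nonnegative and nonincreasing in $i$. If $\theta=0$, these entries are nonpositive and $\ell^0$ is regular. Otherwise $\kappa=0$, so $\ell_t^0/x_t=\beta$ for $t>u$. Along any positive entries with $i<u$, the ratio $\ell_i^0/x_i$ is nondecreasing and at most $\beta x_u/x_i\le\beta$. So $\ell^0$ is again regular.

By the inductive hypothesis, both sums in the first line of (4.5) are nonnegative. Hence $\ell$ is valid. Q.E.D.

The vector needed for Lemma 2.1 is in general neither regular nor pivotal. The next lemma supplies the required extension.

**Lemma 4.3.** *Let $\ell$ be balanced. Suppose that, for some $d$ and some $\beta\ge0$,*

$$\ell_1\le\cdots\le\ell_d\le0,\qquad\ell_t\ge\beta x_t\ \ (t>d),\qquad T(\ell)\le m\beta.$$

*Then $\ell$ is valid.*

*Proof.* We use downward induction on $d$. If $d=c$ or $\ell_1\ge0$, balance gives $\ell=0$.

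Otherwise, for $0\le s\le\beta$, let $v(s)$ have entries $\tau(s)\ell_t$ for $t\le d$, $\ell_{d+1}$ for $t=d+1$, and $sx_t$ for $t>d+1$. Choose $\tau(s)$ so that $v(s)$ is balanced. Then $\tau(s)$ is continuous, and it lies in $[0,1]$ because $0\le v_t(s)\le\ell_t$ for $t>d$.

By (4.2), $T(v(0))\ge0$ and $T(\ell-v(\beta))\ge0$. The latter gives $T(v(\beta))\le m\beta$. Hence $T(v(s))=ms$ for some $s\in[0,\beta]$. For this $s$, the vector $v(s)$ is pivotal, and $\ell-v(s)$ satisfies the hypotheses with $d+1$ and $\beta-s$ in place of $d$ and $\beta$. Both are therefore valid. Q.E.D.

Strictness will come from one particular vector.

**Lemma 4.4.** *Let $1\le b\le c-2$, and let $z=(-1,\ldots,-1,z_c)$ be balanced. Then $\sum_tz_tW_t>0$ for every nonconstant monotone $\varphi$.*

*Proof.* Since $m\ge1$, the vector $z$ is pivotal with $u=c$ and any sufficiently large $\beta$. In Step 3 above we then have $\lambda=1$, so (4.5) gives

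$$\sum_tz_tW_t\ge x_c\sum_{i<c}L_i/x_i\ge0.$$

Suppose the left side is zero. Then every $L_i$ vanishes, so all the termwise comparisons in (4.4) are equalities. That is, $\varphi(U,c)=\varphi(U^{ic},i)$ for all $i<c$ and all $b$-subsets $U$ of $C-c$. For $i<t<c$ and any $(b-1)$-set $G$ avoiding $i,t,c$, these equalities and (4.1) give

$$\begin{aligned}
\varphi(G+i,c)&=\varphi(G+i,t)\ge\varphi(G+t,i)=\varphi(G+t,c)\\
&=\varphi(G+c,t)\ge\varphi(G+c,i)=\varphi(G+i,c).
\end{aligned}$$

Thus $\varphi(U,c)$ is unchanged by exchanging one element of $U$, and so does not depend on $U$. Every other state has the form $(U^{ic},i)$, so $\varphi$ is constant. Q.E.D.

### 4.3. Completion of the proof

Let $f$ be decreasing and nonconstant. Define $\varphi(U,t)$ as the average of $f$ over the tuples in $\Omega_{C-t}$ whose first $b$ entries form the set $U$. For $i<t$, replacing $i$ by $t$ wherever it occurs maps the tuples of the state $(U,t)$ bijectively onto those of $(U^{it},i)$. This replacement cannot increase $f$, so $\varphi$ is monotone.

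Since $n<c$, any two tuples in $\Omega_C$ are joined by a sequence of single-coordinate changes within $\Omega_C$. (Correct the coordinates in turn, first freeing the required label, if necessary, by means of an unused one.) Some such change alters $f$, which makes one instance of (4.1) strict. So $\varphi$ is nonconstant.

Under $P_C$, the set $U$ of the first $b$ entries has probability $x_U/e_b(C)$, and given $U$ the tuple is uniformly distributed. Its last $n-b$ entries may be drawn after discarding a uniformly chosen label $t\in C\setminus U$. Hence

$$E_Cf=\frac{\sum_tW_t}{(c-b)e_b(C)},\qquad E_{C-t}f=\frac{W_t}{e_b(C-t)}.$$

If $b=c-1$, then $g=c-1$, and $E_{C-t}f$ is nondecreasing and nonconstant in $t$. The lemma follows because $E_Cf$ is an average of these values with positive weights. So assume $m\ge1$.

Put $\gamma=(c-b)/(c-g)\ge1$. Using $e_b(C)/e_b(C-t)=1+x_tH(C-t)$, we see that Lemma 2.1 is the assertion $\sum_t\ell_tW_t>0$ for the balanced vector

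$$\ell_t=-1\quad(t\le g),\qquad\ell_t=\gamma-1+\gamma x_tH(C-t)\quad(t>g).$$

Let $p_t=x_te_{b-1}(C-t)/e_b(C)=1-e_b(C-t)/e_b(C)$, so that $\sum_tp_t=b$, and put $p=\sum_{t>g}p_t>0$. The vector

$$v_t=-\tau\quad(t\le g),\qquad v_t=x_tH(C-t)\quad(t>g),\qquad\text{where }\tau=\frac p{p+g-b},$$

is balanced. The difference $\ell-\gamma v$ is balanced, equals $\gamma-1\ge0$ for $t>g$, and is constant for $t\le g$. It is therefore regular, and hence valid. It remains to prove that $\sum_tv_tW_t>0$.

We first show that

$$T(v)\le mH(C).\tag{4.8}$$

Write $[t]=\{1,\ldots,t\}$, $Y=\sum_{i\le g}1/x_i$ and $\Sigma=\sum_{t>g}\{H(C-t)-H(C)\}$. Then

$$T(v)-mH(C)=\Sigma-\tau Y-(g-b-1)H(C).\tag{4.9}$$

By Lemma 4.1(iii),

$$\Sigma\le\sum_{t>g}\{H([t-1])-H([t])\}=H([g])-H(C).\tag{4.10}$$

If $g=b$, then $\tau=1$ and $H([b])=Y$, so (4.9) and (4.10) give (4.8).

Suppose $g>b$. Parts (i) and (ii) of Lemma 4.1 give $\Sigma\le\sum_{t>g}p_tH(C-t)\le pH([g])$. In terms of the reciprocals $1/x_1,\ldots,1/x_g$, the ratio $H([g])$ equals $e_{g-b+1}/e_{g-b}$. This is at most $Y/(g-b+1)$, since $(s+1)e_{s+1}\le e_1e_s$. Together with (4.10), we obtain

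$$\Sigma\le\frac{\min(p,1)}{g-b+1}\,Y\le\frac p{p+g-b}\,Y=\tau Y.$$

So (4.8) holds in this case too.

By Lemma 4.1(i), we can choose $\beta$ with $H(C)<\beta<\min_{t>g}H(C-t)$. Then $v_t>\beta x_t$ for $t>g$, and $T(v)<m\beta$. Take $z$ from Lemma 4.4. For sufficiently small $\varepsilon>0$, the balanced vector $v-\varepsilon z$ still satisfies these inequalities, and its first $g$ entries all equal $-\tau+\varepsilon<0$. It is valid by Lemma 4.3. Therefore, by Lemma 4.4,

$$\sum_tv_tW_t\ge\varepsilon\sum_tz_tW_t>0.$$

This proves Lemma 2.1. Q.E.D.

## APPENDIX: Proof of Lemma 4.1

For a set of $N$ positive weights, put $H_s=e_{s-1}/e_s$ for $0\le s\le N$, so that $H_0=0$. Put $\Delta_s=H_s-H_{s-1}$ for $1\le s\le N$, and $\Delta_0=0$. We first show that

$$0<\Delta_1\le\Delta_2\le\cdots\le\Delta_N.\tag{A.1}$$

This convexity is known. After clearing denominators, it is a cubic inequality for Bernoulli sums proved in the appendix of Hillion and Johnson (2016). We include a short proof by induction on $N$, the case $N=1$ being clear.

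Adjoin a weight $y>0$, and mark the new quantities with primes. From $e_s'=e_s+ye_{s-1}$ we get

$$H_s'=H_{s-1}+\delta_s,\qquad\text{where }\ \delta_s=\frac{\Delta_s}{1+yH_s}\ \ (1\le s\le N),\qquad\delta_{N+1}=\frac1y.\tag{A.2}$$

Put $\delta_0=0$. For $1\le s\le N$,

$$\Delta_{s+1}'-\Delta_s'=\delta_{s+1}-2\delta_s+\Delta_s-(\Delta_{s-1}-\delta_{s-1}).$$

Write $\eta=1+yH_s$, so that $\eta-y\Delta_s=1+yH_{s-1}>0$. The inductive hypothesis gives

$$\delta_{s+1}\ge\frac{\Delta_s}{\eta+y\Delta_s},\qquad\Delta_{s-1}-\delta_{s-1}\le\Delta_s\Big(1-\frac1{\eta-y\Delta_s}\Big).$$

The first bound also holds for $s=N$, because $\delta_{N+1}=1/y$. Hence

$$\Delta_{s+1}'-\Delta_s'\ge\Delta_s\Big(\frac1{\eta+y\Delta_s}-\frac2\eta+\frac1{\eta-y\Delta_s}\Big)\ge0,$$

by convexity of the reciprocal. Since $\Delta_1'=1/e_1'>0$, this proves (A.1).

Part (i) now follows from (A.2), because $H_b'$ is strictly decreasing in $y$ and, when $b\le N$, equals $H_b$ at $y=0$.

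For the other two parts, take the weights to be those of $A$. By (A.2),

$$H(A)-H(A+t)=\Delta_b\,\frac{x_tH_b}{1+x_tH_b}.\tag{A.3}$$

The fraction equals $x_te_{b-1}(A)/e_b(A+t)$, and $\Delta_b\le H_b$. This gives (ii).

Finally, adjoining a weight $y$ to $A$ decreases $H_b$, and hence the fraction in (A.3). It does not increase $\Delta_b$, because (A.1) and (A.2) give

$$\Delta_b-\Delta_b'=\Delta_b\frac{yH_b}{1+yH_b}-\Delta_{b-1}\frac{yH_{b-1}}{1+yH_{b-1}}\ge0.$$

This proves (iii). Q.E.D.
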